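# Reduction and Automatic Smoothness of Normal Cone Mappings for Metrically Subregular Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma=q^{-1}(\Theta)$, where $q$ is a $C^2$ mapping and $\Theta$ is a convex polyhedron, and assume the metric subregularity constraint qualification. Chieu and Hien showed that the classical formula for the graphical derivative of the normal cone mapping $N_\Gamma$ holds in this setting. We ask which new normal cone mappings the setting contains. Around a point with nonzero normal, the graph of $N_\Gamma$ always coincides with that of a system satisfying the Mangasarian–Fromovitz condition. Around a zero normal, this happens exactly when the tangent cones of $\Gamma$ have locally constant dimension. We then prove that the graph is locally the normal bundle of a $C^2$ manifold exactly when its tangent cones at all nearby points are subspaces. Equivalent conditions are strict complementarity at all nearby points of the graph, and strict proto-differentiability at the reference point. No nondegeneracy is assumed. It follows that a differentiable single-valued localization of the solution mapping of a canonically perturbed $C^1$ generalized equation over $\Gamma$ is continuously differentiable. The zero-normal criterion and the manifold criterion both fail when $\Theta$ is a product of two second-order cones.

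**Key Words.** Normal Cone Mapping, Graphical Derivative, Metric Subregularity, Strict Proto-Differentiability, Partial Smoothness, Generalized Equation

## 1 Introduction

The normal cone mapping $N_\Gamma$ of a closed set $\Gamma\subset\mathbb R^n$ carries the constraints in the generalized equation $w\in F(x,y)+N_\Gamma(x)$. Near a given solution, the equation involves only a small piece of $\operatorname{gph}N_\Gamma$ around one point $(\bar x,\bar x^*)$. That piece determines the graphical derivative and the coderivatives. Together with $F$, it decides isolated calmness, the Aubin property and strong regularity [5, 24].

We consider sets $\Gamma=\{x\mid q(x)\in\Theta\}$ with $q$ of class $C^2$ and $\Theta$ a convex polyhedron. The graphical derivative $DN_\Gamma$ is classical under the Mangasarian–Fromovitz constraint qualification (MFCQ); see [24, Chapter 13] and [15]. Gfrerer and Outrata [11] and Gfrerer and Mordukhovich [10] obtained the same formula under the metric subregularity constraint qualification (MSCQ) and a supplementary assumption. Chieu and Hien [4] proved it under MSCQ alone. Mohammadi, Mordukhovich and Sarabi [21, 22] later built a general second-order calculus on this condition.

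MSCQ is a property of the pair $(q,\Theta)$, whereas $N_\Gamma$ depends only on the set. In the two examples of [4], the set is locally a smooth domain or a line, so it has another description with linearly independent gradients. This suggests a question. *Which local pieces of $\operatorname{gph}N_\Gamma$ occur under MSCQ but not under the classical assumptions?*

We answer it for two classical models, namely systems satisfying MFCQ and smooth manifolds. Suppose that MSCQ holds at $\bar x$ and that $\bar x^*\in N_\Gamma(\bar x)$.

1. If $\bar x^*\ne0$, then $\operatorname{gph}N_\Gamma$ coincides around $(\bar x,\bar x^*)$ with the graph for an explicit system satisfying MFCQ (Theorem 3.1).
2. If $\bar x^*=0$, an MFCQ system with the same local graph exists if and only if $\dim T_\Gamma(x)$ is constant for $x\in\Gamma$ near $\bar x$. If $q$ is $C^k$, $2\le k\le\infty$, the new system can be taken $C^k$ (Theorem 3.3).
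3. The graph coincides around $(\bar x,\bar x^*)$ with the normal bundle of a $C^2$ manifold if and only if $x^*\in\operatorname{ri}N_\Gamma(x)$ at all its nearby points. This is also equivalent to the graph of $DN_\Gamma$ being a subspace at all nearby points, and to strict proto-differentiability at $(\bar x,\bar x^*)$ (Theorem 4.1).

In the last two results, a first-order condition forces smoothness of second or higher order. Both fail for nonpolyhedral $\Theta$, even with polynomial $q$ (Example 4.5).

Reductions to MFCQ are known under constant rank conditions; see Lu [19] and Minchenko [20]. They delete constraints and turn inequalities into equations, which is not enough for Theorem 3.3 (Example 3.5). For systems of equations, Behling and Iusem [2] showed that an error bound makes the solution set a manifold. The auxiliary variable in Theorem 3.1 is borrowed from exact penalization and the elastic mode [1, 3].

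The closest results to Theorem 4.1 are those of Hang and Sarabi. They characterized strict proto-differentiability by a relative interior condition for composite functions *under nondegeneracy* [12, 13]. In [14] they derived it, at relative interior subgradients, from $C^2$-partial smoothness in the sense of Lewis [17], and showed that the converse fails in general. Local coincidence with a normal bundle is the graphical form of partial smoothness with a relative interior normal [6, 18]. Theorem 4.1 therefore establishes the converse for our class, and it does so under MSCQ alone.

Section 2 collects the results that we quote. Section 3 treats the reduction to MFCQ, and Section 4 the reduction to a manifold. Section 5 applies both to generalized equations, and Section 6 contains final remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum norm, $\mathbb B_r(x)$ for a closed ball and $d_C$ for the distance to $C$. The orthogonal projector onto a subspace $L$ is $\Pi_L$. The polar of a cone $K$ is $K^\circ$, and $\dim K$ is the dimension of its span. We put $[\alpha]_+:=\max\{\alpha,0\}$. Two sets *coincide around* a point if they have the same intersection with some neighborhood of it. Manifolds are embedded and have no boundary.

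**Definition 2.1** ([23, 24]; see also [9]). Let $C$ be locally closed and $x\in C$.

(i) The *tangent cone* $T_C(x)$ is the Painlevé–Kuratowski outer limit of $(C-x)/t$ as $t\downarrow0$. The *regular normal cone* is $\widehat N_C(x):=T_C(x)^\circ$. The *normal cone* $N_C(x)$ is the outer limit of $\widehat N_C(x')$ as $x'\to x$ in $C$. Normal cones at points outside $C$ are empty.

(ii) The *graphical derivative* $DN_C(x|x^*)$ is the mapping whose graph is $T_{\operatorname{gph}N_C}(x,x^*)$.

(iii) $N_C$ is *strictly proto-differentiable* at $x$ for $x^*$ if the sets $(\operatorname{gph}N_C-z)/t$ converge as $t\downarrow0$ and $z\to(x,x^*)$ in $\operatorname{gph}N_C$.

Write $\Theta=\{y\mid\langle b_i,y\rangle\le\alpha_i\}$ and $g_i:=\langle b_i,q\rangle-\alpha_i$. Our arguments are local at $\bar x\in\Gamma$, so we discard the inactive constraints and assume
$$\Gamma=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,\ell\},\qquad g(\bar x)=0,\qquad g\in C^2 .$$
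Put $G:=\operatorname{gph}N_\Gamma$, which is a closed set, and $I(x):=\{i\mid g_i(x)=0\}$. For $z=(x,x^*)\in G$, let
$$\Lambda(z):=\{\lambda\in\mathbb R^\ell_+\mid\nabla g(x)^T\lambda=x^*,\ \langle\lambda,g(x)\rangle=0\},\qquad K(z):=T_\Gamma(x)\cap\{x^*\}^\perp .$$
Let $H(x,\lambda):=\sum_i\lambda_i\nabla^2g_i(x)$, and let $\Lambda(z;v)$ be the set of maximizers of $\langle v,H(x,\lambda)v\rangle$ over $\lambda\in\Lambda(z)$. We write $\bar z:=(\bar x,\bar x^*)$.

**Definition 2.2.** (i) *MSCQ* holds at $\bar x$ if, for some $\kappa>0$,
$$d_\Gamma(x)\le\kappa\max_i[g_i(x)]_+\quad\text{for all }x\text{ near }\bar x.\tag{2.1}$$
By Hoffman's lemma, this is metric subregularity of $q(\cdot)-\Theta$ at $\bar x$ for $0$.

(ii) A finite system $h(x)=0$, $f(x)\le0$, with $h$ and $f$ vanishing at $\bar x$, satisfies *MFCQ* at $\bar x$ if $\nabla h(\bar x)$ is surjective and $\nabla f(\bar x)v<0$ for some $v\in\ker\nabla h(\bar x)$.

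Both conditions persist at nearby feasible points. MFCQ implies MSCQ and makes the multiplier sets locally uniformly bounded [10, Section 3].

**Lemma 2.3** ([16, Proposition 1]; [4, Lemma 2.5 and (3.19)]). *Let MSCQ hold at $\bar x$. After increasing $\kappa$ in (2.1), for all $x\in\Gamma$ near $\bar x$ one has*
$$T_\Gamma(x)=\{v\mid\langle\nabla g_i(x),v\rangle\le0,\ i\in I(x)\},\qquad N_\Gamma(x)=\widehat N_\Gamma(x)=\sum_{i\in I(x)}\mathbb R_+\nabla g_i(x),$$
*and each $x^*\in N_\Gamma(x)$ has a multiplier $\lambda\in\Lambda(x,x^*)$ with $\|\lambda\|_1\le\kappa\|x^*\|$.*

From now on, $\kappa$ denotes this constant. Since $K(z)$ is the normal cone to the convex set $N_\Gamma(x)$ at $x^*$, we have
$$x^*\in\operatorname{ri}N_\Gamma(x)\iff K(z)\text{ is a subspace}\iff K(z)=N_\Gamma(x)^\perp.\tag{2.2}$$
This is *strict complementarity*: some $\lambda\in\Lambda(z)$ has $\lambda_i>0$ for all $i\in I(x)$.

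**Theorem 2.4** ([4, Theorem 3.2]). *If $z=(x,x^*)\in G$ and MSCQ holds at $x$, then*
$$DN_\Gamma(x|x^*)(v)=\{H(x,\lambda)v\mid\lambda\in\Lambda(z;v)\}+N_{K(z)}(v).\tag{2.3}$$

**Theorem 2.5** (Whitney [25]). *Let $A\subset\mathbb R^d$ be compact, let $k\in\mathbb N\cup\{\infty\}$, and let $\varphi^\alpha:A\to\mathbb R^c$ be given for all multi-indices with $|\alpha|\le k$. Put $P^p_a(u):=\sum_{|\alpha|\le p}\varphi^\alpha(a)(u-a)^\alpha/\alpha!$. Suppose that, for every finite $p\le k$ and $|\alpha|\le p$,*
$$\partial^\alpha(P^p_a-P^p_b)(a)=o(\|a-b\|^{p-|\alpha|})$$
*uniformly for $a,b\in A$ as $\|a-b\|\to0$. Then some $C^k$ mapping $\tilde\varphi:\mathbb R^d\to\mathbb R^c$ satisfies $\partial^\alpha\tilde\varphi=\varphi^\alpha$ on $A$ for all these $\alpha$.*

## 3 Reduction of Normal Cone Mapping to the Mangasarian–Fromovitz Case

We begin with nonzero normals, where there is no obstruction.

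**Theorem 3.1.** *Let MSCQ hold at $\bar x$ and let $0\neq\bar x^*\in N_\Gamma(\bar x)$. Choose $e\in\mathbb R^n$ with $\langle\bar x^*,e\rangle>\kappa\|\bar x^*\|$, and put $a_i:=\langle\nabla g_i(\bar x),e\rangle-1$. Let $\Gamma'$ be the solution set of*
$$g_i(x)\le0\quad(a_i\ge0),\qquad a_ig_j(x)-a_jg_i(x)\le0\quad(a_i>0>a_j).\tag{3.1}$$
*Then (3.1) satisfies MFCQ at $\bar x$, and $\operatorname{gph}N_{\Gamma'}$ coincides with $G$ around $\bar z$.*

**Proof.** Each function in (3.1) has the form $\langle c,g\rangle$ with $0\ne c\in\mathbb R^\ell_+$ and $\langle c,a\rangle\ge0$. Its derivative at $\bar x$ along $e$ is $\langle c,a\rangle+\|c\|_1>0$. Thus MFCQ holds with the direction $-e$. Eliminating the scalar $s$ shows that
$$\Gamma'=\{x\mid g(x)+sa\le0\text{ for some }s\ge0\}\supset\Gamma.\tag{3.2}$$

Let $z=(x,x^*)\in G$ be near $\bar z$, and take $\lambda\in\Lambda(z)$ with $\|\lambda\|_1\le\kappa\|x^*\|$. Then
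$$\langle\lambda,a\rangle=\langle\nabla g(\bar x)^T\lambda,e\rangle-\|\lambda\|_1\ge\langle\bar x^*,e\rangle-\kappa\|\bar x^*\|+o(1)>0.\tag{3.3}$$
By (3.2), the function $\langle\lambda,g\rangle$ is nonpositive on $\Gamma'$. It vanishes at $x$, so its gradient $x^*$ belongs to $N_{\Gamma'}(x)$.

Conversely, let $(x_\nu,x_\nu^*)\to\bar z$ in $\operatorname{gph}N_{\Gamma'}$. For large $\nu$, Lemma 2.3 applied to (3.1) gives a bounded sequence $\lambda^\nu\in\mathbb R^\ell_+$ with
$$x_\nu^*=\nabla g(x_\nu)^T\lambda^\nu,\qquad\langle\lambda^\nu,g(x_\nu)\rangle=0.$$
If $x_\nu\in\Gamma$, these relations give $x^*_\nu\in N_\Gamma(x_\nu)$. It remains to exclude that $x_\nu\notin\Gamma$ along a subsequence.

In that case $g(x_\nu)+s_\nu a\le0$ for some $s_\nu>0$. By (3.3), some $a_i$ is positive, so $s_\nu\to0$. For every $i$,
$$g_i(x_\nu+s_\nu e)=g_i(x_\nu)+s_\nu(a_i+1)+o(s_\nu)\le s_\nu+o(s_\nu).$$
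By (2.1), there are $x'_\nu\in\Gamma$ with $\|x_\nu'-x_\nu-s_\nu e\|\le\kappa s_\nu+o(s_\nu)$. Therefore
$$0\ge\langle\lambda^\nu,g(x'_\nu)\rangle=\langle x^*_\nu,x'_\nu-x_\nu\rangle+o(s_\nu)\ge s_\nu\big(\langle\bar x^*,e\rangle-\kappa\|\bar x^*\|\big)+o(s_\nu).$$
This contradicts the choice of $e$. □

One additional variable removes the restriction on $\bar x^*$.

**Corollary 3.2.** *Let MSCQ hold at $\bar x$ and let $\bar x^*\in N_\Gamma(\bar x)$. There is a set $\widehat\Gamma\subset\mathbb R^{n+1}$, given by finitely many $C^2$ inequalities satisfying MFCQ at $(\bar x,0)$, such that $\operatorname{gph}N_{\widehat\Gamma}$ coincides around $((\bar x,0),(\bar x^*,1))$ with*
$$\{((x,0),(x^*,\sigma))\mid(x,x^*)\in G,\ \sigma\in\mathbb R\}.$$

**Proof.** Apply Theorem 3.1 to $\Gamma\times\mathbb R_-$ and the normal $(\bar x^*,1)$. □

In the original variables, a zero normal presents exactly one obstruction. Put
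$$E:=\operatorname{span}T_\Gamma(\bar x),\qquad I_+:=\{i\mid\nabla g_i(\bar x)\notin E^\perp\}.$$

**Theorem 3.3.** *Let $g$ be of class $C^k$, $2\le k\le\infty$, and let MSCQ hold at $\bar x$. The following assertions are equivalent.*

*(i) $G$ coincides around $(\bar x,0)$ with $\operatorname{gph}N_{\Gamma'}$, where $\Gamma'$ is given by a $C^2$ system of equations and inequalities satisfying MFCQ at $\bar x$.*

*(ii) $\dim T_\Gamma(x)$ is constant for $x\in\Gamma$ near $\bar x$.*

*(iii) There is a $C^k$ mapping $h$, with $\nabla h(\bar x)$ surjective and $\ker\nabla h(\bar x)=E$, such that $\Gamma$ is given around $\bar x$ by*
$$h(x)=0,\qquad g_i(x)\le0\quad(i\in I_+),$$
*and this system satisfies MFCQ at $\bar x$.*

**Proof.** Clearly (iii) implies (i). Under (i), the sets $\Gamma$ and $\Gamma'$ coincide around $\bar x$. By MFCQ, the dimension of the nearby tangent cones is $n$ minus the number of equations. This gives (ii).

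Assume (ii). If $E=\{0\}$, then $\bar x$ is isolated in $\Gamma$ and $h(x):=x-\bar x$ works. Otherwise, choose orthogonal coordinates $x=(u,w)\in\mathbb R^d\times\mathbb R^c$ with $\bar x=0$ and $E=\mathbb R^d\times\{0\}$. Fix a unit vector $\bar v\in\mathbb R^d$ and $\beta\in(0,1]$ such that
$$\mathbb B_{3\beta}(\bar v)\times\{0\}\subset T_\Gamma(0).$$
Then $\langle\nabla_ug_i(0),\bar v\rangle<0$ for $i\in I_+$, while $\nabla_ug_i(0)=0$ for $i\notin I_+$.

*Step 1: $\Gamma$ is a Lipschitz graph.* The subspace $Z(x):=T_\Gamma(x)^\perp$ lies in $N_\Gamma(x)$ and has dimension $c$. Since $G$ is closed, every limit of these subspaces as $x\to0$ lies in $N_\Gamma(0)$, and hence in $E^\perp$. Thus $Z(x)\to E^\perp$. Applying Lemma 2.3 to the unit vectors of $Z(x)$ gives
$$\|\Pi_{Z(x)}y\|\le\kappa\max_{i\in I(x)}[\langle\nabla g_i(x),y\rangle]_+\quad\text{for all }y\in\mathbb R^n,\tag{3.4}$$
where an empty maximum is zero. If $x,x'\to0$ in $\Gamma$ and $i\in I(x)$, then $\langle\nabla g_i(x),x'-x\rangle\le o(\|x'-x\|)$. So (3.4) yields $\|w'-w\|=o(\|x'-x\|)$.

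We can therefore choose $\eta\in(0,1]$, and then $\rho>0$, such that the following hold on $Q:=\{\|u\|\le\rho,\ \|w\|\le2\rho\}$.

(a) $\Gamma\cap Q$ is the graph of an $\eta$-Lipschitz mapping $\varphi$ on a compact set $B\subset\mathbb R^d$, with $\varphi(0)=0$.

(b) $\langle\nabla g_i(x),(\bar v,\zeta)\rangle<0$ for $x\in Q$, $\|\zeta\|\le\eta$ and $i\in I_+$.

(c) If $x\in\Gamma\cap Q$ and $(\xi,0)\in N_\Gamma(x)$ with $\|\xi\|=1$, then $\langle\xi,\bar v\rangle\le-2\beta$ and $I(x)\cap I_+\ne\emptyset$.

The first part of (c) follows from the closedness of $G$, because at $x=0$ the bound is $-3\beta$. For the second part, $I(x)\cap I_+=\emptyset$ would give $1\le\kappa\max_{i\notin I_+}\|\nabla_ug_i(x)\|$, which is false for small $\rho$.

If $u\in B$ and $\|u\|<\rho$, then $(u,\varphi(u))\in\operatorname{int}Q$. Hence
$$\xi\in\widehat N_B(u)\ \Longrightarrow\ (\xi,0)\in N_\Gamma(u,\varphi(u)).\tag{3.5}$$

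*Step 2: $B$ has uniform interior cones.* We claim that
$$a+t\,\mathbb B_\beta(\bar v)\subset B\quad\text{whenever }a\in B,\ \|a\|\le\rho/4,\ 0\le t\le\rho/8.\tag{3.6}$$
Fix $v\in\mathbb B_\beta(\bar v)$ and put $\theta(t):=d_B(a+tv)$. Suppose $\theta(t)>0$, and let $b\in B$ be a nearest point. Then $\|b\|\le\|a\|+4t<\rho$, and $\xi:=(a+tv-b)/\theta(t)$ belongs to $\widehat N_B(b)$. By (3.5) and (c), the upper right derivative of $\theta$ at $t$ is at most $\langle\xi,v\rangle\le-\beta$. Since $\theta$ is Lipschitz and $\theta(0)=0$, it vanishes identically. This proves (3.6).

Put
$$\Omega:=\{u\in B\mid\|u\|<\rho,\ g_i(u,\varphi(u))<0\text{ for all }i\in I_+\}.$$
This set is relatively open in $B$. By (3.5) and (c), $B$ has no nonzero regular normal at a point of $\Omega$. If points outside $B$ converged to a point of $\Omega$, their projections onto $B$ would produce such normals. Thus $\Omega$ is open in $\mathbb R^d$.

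By (a), (b) and the mean value theorem, the points $a+t\bar v$ in (3.6) lie in $\Omega$ when $t>0$. Hence $B\cap\mathbb B_{\rho/4}(0)\subset\operatorname{cl}\Omega$.

*Step 3: finitely many smooth sheets.* For an index set $I$, let $\Omega_I$ be the interior of $\{u\in\Omega\mid I(u,\varphi(u))=I\}$. In any nonempty open subset of $\Omega$, the active set is constant near a point where its cardinality is least. So the union of the sets $\Omega_I$ is dense in $\Omega$.

Call $I$ *essential* if $0\in\operatorname{cl}\Omega_I$. Such an $I$ is disjoint from $I_+$, and passing to the limit in (3.4) gives
$$\|\zeta\|\le\kappa\max_{i\in I}[\langle\nabla_wg_i(0),\zeta\rangle]_+\quad\text{for all }\zeta\in\mathbb R^c.\tag{3.7}$$
In particular, there is $J\subset I$ such that the vectors $\nabla_wg_i(0)$, $i\in J$, form a basis of $\mathbb R^c$. Near $0$, the equations $g_i(u,w)=0$, $i\in J$, have a unique solution $w=\varphi_I(u)$. It is of class $C^k$, and $\nabla\varphi_I(0)=0$.

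Put $r_I(u):=(g_i(u,\varphi_I(u)))_{i\in I}$. On $\Omega_I$ near $0$, we have $\varphi=\varphi_I$ and $r_I=0$. Now let $u$ be any point of $B$ near $0$, and put $\zeta:=\varphi(u)-\varphi_I(u)$. For $i\in I$,
$$0\ge g_i(u,\varphi(u))\ge-\|r_I(u)\|+\langle\nabla_wg_i(0),\zeta\rangle-\frac{\|\zeta\|}{2\kappa}.$$
Together with (3.7), this gives
$$\|\varphi(u)-\varphi_I(u)\|\le2\kappa\|r_I(u)\|\quad\text{for all }u\in B\text{ near }0.\tag{3.8}$$
Thus each sheet controls $\varphi$ even where its constraints are inactive.

*Step 4: gluing the sheets.* Take $\delta\in(0,\rho/16]$ so small that Step 3 applies on a neighborhood of $\mathbb B_{5\delta}(0)$ for all essential $I$. We also require that $A:=B\cap\mathbb B_\delta(0)$ be the union of the sets $A_I:=\mathbb B_\delta(0)\cap\operatorname{cl}\Omega_I$ with $I$ essential.

Fix a finite $p\le k$, and let $P_{I,a}$ be the Taylor polynomial of degree $p$ of $\varphi_I$ at $a$. Since $\Omega_I$ is open, $r_I$ and its derivatives up to order $p$ vanish on $A_I$. By (3.8) and Taylor's theorem, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
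$$\|\varphi(u)-P_{I,a}(u)\|\le\omega(\|u-a\|)\|u-a\|^p\quad\text{for }a\in A_I,\ u\in B\cap\mathbb B_{5\delta}(0).$$

Let $a\in A_I$ and $b\in A_{I'}$, and let $t>0$ satisfy $\|a-b\|\le t\le2\delta$. By (3.6), both Taylor estimates apply on $a+t\mathbb B_\beta(\bar v)$. So the polynomial
$$v\mapsto(P_{I,a}-P_{I',b})(a+tv)$$
is bounded by $2\omega(3t)(3t)^p$ on the fixed ball $\mathbb B_\beta(\bar v)$. All norms on the polynomials of degree at most $p$ are equivalent. Hence, with $C$ independent of $a,b,t$,
$$\|\partial^\alpha(P_{I,a}-P_{I',b})(a)\|\le C\omega(3t)\,t^{p-|\alpha|}\quad\text{for }|\alpha|\le p.$$

Taking $a=b$ and $t\downarrow0$ shows that $\varphi^\alpha(a):=\partial^\alpha\varphi_I(a)$, for $a\in A_I$, does not depend on $I$. Taking $t=\|a-b\|$ verifies the hypothesis of Theorem 2.5. We obtain a $C^k$ mapping $\tilde\varphi$ with $\tilde\varphi=\varphi$ on $A$ and $\nabla\tilde\varphi(0)=0$.

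*Step 5: the new system describes $\Gamma$.* Put $h(u,w):=w-\tilde\varphi(u)$. The system in (iii) satisfies MFCQ with the direction $(\bar v,0)$, and every point of $\Gamma$ near $0$ solves it.

For the converse, choose $\tau\in(0,\delta/2)$ such that the functions $\tilde g_i(u):=g_i(u,\tilde\varphi(u))$, $i\in I_+$, have negative derivative along $\bar v$ on $\mathbb B_{2\tau}(0)$. Suppose $\|u\|\le\beta\tau$ and $\tilde g_i(u)\le0$ for $i\in I_+$. The set
$$\{t\in(0,\tau]\mid u+t\bar v\in B\}$$
is closed in $(0,\tau]$. It contains $\tau$, by (3.6) with $a=0$. If $t$ belongs to it, then $u+t\bar v\in A$ and $\tilde g_i(u+t\bar v)<0$ for $i\in I_+$, so $u+t\bar v\in\Omega$. The set is therefore also open in $(0,\tau]$, and equals $(0,\tau]$. Letting $t\downarrow0$ gives $u\in A$, and hence $(u,\tilde\varphi(u))\in\Gamma$. □

**Corollary 3.4.** *Let $g$ be $C^k$, $2\le k\le\infty$, and let MSCQ hold at $\bar x$. If $\Gamma$ coincides with a convex set around $\bar x$, then it has a local $C^k$ description satisfying MFCQ. If $\Gamma$ is a $C^1$ manifold around $\bar x$, then it is a $C^k$ manifold around $\bar x$.*

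**Proof.** Condition (ii) of Theorem 3.3 holds in both cases. In the second case $T_\Gamma(\bar x)=E$, so $I_+=\emptyset$. □

The next example shows that the obstruction occurs, and that new constraint functions may be needed when it does not.

**Example 3.5.** (a) The system $\pm x_2-x_1^2\le0$ satisfies (2.1) with $\kappa=1$. Its tangent cone has dimension one at the origin and two at all other feasible points. So it has no MFCQ model at the zero normal. At $\bar x^*=(0,1)$, Theorem 3.1 with $e=(0,2)$ gives the model $\Gamma'=\{x\mid x_2\le x_1^2\}$.

(b) Let $\chi(t):=\exp(-1/t)$ for $t>0$ and $\chi(t):=0$ otherwise. Consider the four $C^\infty$ inequalities
$$\pm x_2-\chi(x_1)\le0,\qquad\pm x_2-\chi(-x_1)\le0.$$
The largest left-hand side equals $|x_2|$, so MSCQ holds and $\Gamma=\mathbb R\times\{0\}$. None of the four functions vanishes on a neighborhood of the origin in $\Gamma$. Hence $h$ in Theorem 3.3 cannot be selected from the given constraints.

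## 4 Normal Cone Mapping with Linear Graphical Derivative

We now determine when the local model can be taken to be a manifold.

**Theorem 4.1.** *Let MSCQ hold at $\bar x$ and let $\bar x^*\in N_\Gamma(\bar x)$. The following assertions are equivalent.*

*(i) $x^*\in\operatorname{ri}N_\Gamma(x)$ for all $(x,x^*)\in G$ near $\bar z$.*

*(ii) The graph of $DN_\Gamma(x|x^*)$ is a linear subspace for all $(x,x^*)\in G$ near $\bar z$.*

*(iii) $N_\Gamma$ is strictly proto-differentiable at $\bar x$ for $\bar x^*$.*

*(iv) $G$ is a $C^1$ manifold around $\bar z$.*

*(v) There is a $C^2$ manifold $M$ such that $G$ coincides with $\operatorname{gph}N_M$ around $\bar z$.*

**Proof.** The normal bundle of a $C^2$ manifold is a $C^1$ manifold whose fibers are subspaces. So (v) implies (i) and (iv), and (iv) implies (ii) and (iii). It remains to derive (v) from each of (i), (ii) and (iii).

Each of these three conditions passes to the set $\widehat\Gamma$ of Corollary 3.2, whose normal cone graph is locally the product of $G$ and a line. Suppose that (v) holds for $\widehat\Gamma$ with a manifold $\widehat M$. Every point of $\widehat M$ near $(\bar x,0)$ has a normal near $(\bar x^*,1)$, so its last coordinate is zero. Thus $\widehat M=M\times\{0\}$ locally, and (v) holds for $\Gamma$.

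We may therefore assume that the inequalities $g(x)\le0$ satisfy MFCQ at $\bar x$. The sets $\Lambda(z)$ are then nonempty, compact and uniformly bounded for $z\in G$ near $\bar z$. By (2.3),
$$\operatorname{dom}DN_\Gamma(x|x^*)=K(z),\qquad DN_\Gamma(x|x^*)(0)=K(z)^\circ.\tag{4.1}$$

**(ii) ⇒ (i).** This follows from (4.1) and (2.2).

**(iii) ⇒ (i).** The limit in Definition 2.1(iii) must equal $T_G(\bar z)$. As an outer limit of difference quotients with moving base point, it is symmetric and contains all limits of tangent vectors at points $z\to\bar z$. In particular, $K(\bar z)$ is a subspace.

Suppose that $z_\nu\to\bar z$ in $G$ and that no $K_\nu:=K(z_\nu)$ is a subspace. Choose $y\in K_\nu$ with $-y\notin K_\nu$. Moreau's decomposition gives $-y=y'+y''$ with $y'\in K_\nu$ and $0\ne y''\in K_\nu^\circ$. Since $-y''=y+y'$, the unit vector $v_\nu:=-y''/\|y''\|$ satisfies $v_\nu\in K_\nu$ and $-v_\nu\in K_\nu^\circ$.

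By (2.3), $T_G(z_\nu)$ contains $(0,-v_\nu)$ and a vector $(v_\nu,H_\nu v_\nu)$, where the matrices $H_\nu$ are bounded. Passing to a subsequence and using (4.1), we obtain a unit vector $v\in K(\bar z)$ with $-v\in K(\bar z)^\circ=K(\bar z)^\perp$. This is impossible.

**(i) ⇒ (v).** Choose open balls $U$ and $V$ centered at $\bar x$ and $\bar x^*$, and put $G_0:=G\cap(U\times V)$. We take them so small that, for $z\in G_0$, MFCQ holds at $x$, strict complementarity holds at $z$, and $\Lambda(z)$ lies in a fixed bounded set. Let $\gamma>0$ bound $\|H(x',\lambda)\|$ for $x'\in U$ and $\lambda$ in that set.

Put $L(x):=\operatorname{span}N_\Gamma(x)$. For $z\in G_0$, the set $N_\Gamma(x)\cap V$ is nonempty, closed and open in the convex set $L(x)\cap V$. Consequently,
$$N_\Gamma(x)\cap V=L(x)\cap V,\qquad K(z)=L(x)^\perp.\tag{4.2}$$

*Step 1: parametrization by the projection.* Taylor's theorem for $\langle\lambda,g\rangle$, with $\lambda\in\Lambda(z)$, gives
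$$\langle x^*,x'-x\rangle\le\tfrac\gamma2\|x'-x\|^2\quad\text{for }z\in G_0,\ x'\in\Gamma\cap U.\tag{4.3}$$
Fix $r>0$ with $r\gamma\le1/4$ and $\mathbb B_{2r\|\bar x^*\|}(\bar x)\subset U$. By (4.3), $\bar x$ is the only nearest point of $\Gamma$ to $\bar p:=\bar x+r\bar x^*$. Hence, for $p$ in an open neighborhood $W$ of $\bar p$, every nearest point $x$ satisfies $(x,(p-x)/r)\in G_0$.

Adding two copies of (4.3), we find for $z,z'\in G_0$ that
$$\langle(x+rx^*)-(x'+rx'^*),\,x-x'\rangle\ge\tfrac34\|x-x'\|^2.$$
So the projection $P$ onto $\Gamma$ is single-valued and Lipschitz on $W$, and
$$z(p):=\big(P(p),(p-P(p))/r\big)$$
is a homeomorphism of $W$ onto a neighborhood of $\bar z$ in $G$.

Moreover, $P$ is a continuous selection of subgradients of the convex function $\Phi(p):=\sup_{x\in\Gamma}\{\langle p,x\rangle-\frac12\|x\|^2\}$. Thus $P=\nabla\Phi$ on $W$.

*Step 2: $\Phi$ is twice differentiable along every line.* For $p\in W$, $z=z(p)$ and $h\in\mathbb R^n$, put
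$$\psi(p,h):=\max_{u\in K(z)}\Big\{2\langle h,u\rangle-\|u\|^2-r\max_{\lambda\in\Lambda(z)}\langle u,H(x,\lambda)u\rangle\Big\}.\tag{4.4}$$
Let $v$ be a cluster point of $(P(p+th)-P(p))/t$ as $t\downarrow0$. Then $(v,(h-v)/r)\in T_G(z)$. By (2.3), there is $\lambda\in\Lambda(z;v)$ such that, with $R:=\mathrm{Id}+rH(x,\lambda)$,
$$v\in K(z),\qquad h-Rv\in K(z)^\perp.\tag{4.5}$$
The matrix $R$ is positive definite. For $u\in K(z)$, the expression in braces in (4.4) is at most
$$2\langle Rv,u\rangle-\langle u,Ru\rangle=\langle v,Rv\rangle-\langle u-v,R(u-v)\rangle,$$
with equality at $u=v$. Hence $v$ is the unique maximizer in (4.4), and $\psi(p,h)=\langle h,v\rangle$.

Since $K(z)$ is a subspace, $\psi(p,-h)=\psi(p,h)$. The two one-sided derivatives therefore agree, and
$$\frac d{dt}\langle h,P(p+th)\rangle=\psi(p+th,h)\quad\text{whenever }p+th\in W.\tag{4.6}$$

*Step 3: $\psi$ has finitely many limits at each point.* Fix $p_0\in W$ and write $z_0=(x_0,x_0^*):=z(p_0)$. Call an index set $I$ *recurrent* if $I(P(p_\nu))=I$ for some sequence $p_\nu\to p_0$. Constant sequences are allowed. For any such sequence, write $z_\nu=(x_\nu,x_\nu^*):=z(p_\nu)$. We claim that
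$$L(x_\nu)\to L_I:=\operatorname{span}\{\nabla g_i(x_0)\mid i\in I\},\qquad\Lambda(z_\nu)\to\Lambda_I:=\{\lambda\in\Lambda(z_0)\mid\lambda_i=0\text{ for }i\notin I\}.\tag{4.7}$$

Cluster points of multipliers in $\Lambda(z_\nu)$ exist and lie in $\Lambda_I$. In particular, $x_0^*\in L_I$. Clearly, every vector of $L_I$ is a limit of vectors of $L(x_\nu)$. Conversely, let $y_\nu\in L(x_\nu)$ converge to $y$ along a subsequence. By (4.2), for a small fixed $\varepsilon>0$ and large $\nu$, we have $x^*_\nu+\varepsilon y_\nu\in N_\Gamma(x_\nu)\cap V$. The multipliers of these normals are bounded and supported in $I$. Hence $x_0^*+\varepsilon y\in L_I$, and so $y\in L_I$.

It remains to approximate a given $\lambda\in\Lambda_I$. Put $\Delta_\nu:=x_\nu^*-\nabla g(x_\nu)^T\lambda$. Then $\Delta_\nu\in L(x_\nu)$ and $\Delta_\nu\to0$. Put
$$s_\nu:=\|\Delta_\nu\|^{1/2}+1/\nu,\qquad y^*_\nu:=x_\nu^*+\frac{1-s_\nu}{s_\nu}\,\Delta_\nu.$$
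Then $y_\nu^*\to x_0^*$, so (4.2) gives $(x_\nu,y_\nu^*)\in G_0$ for large $\nu$. Choose $\mu^\nu\in\Lambda(x_\nu,y_\nu^*)$. The vectors $(1-s_\nu)\lambda+s_\nu\mu^\nu$ belong to $\Lambda(z_\nu)$ for large $\nu$ and converge to $\lambda$. This proves (4.7).

Define $\psi_I(h)$ by (4.4), with $x_0$, $L_I^\perp$ and $\Lambda_I$ in place of $x$, $K(z)$ and $\Lambda(z)$. The function $\psi_I$ is finite and convex, hence continuous. All these maximizations may be restricted to $\|u\|\le3\|h\|$. So (4.7) gives, for each $h$,
$$\psi(p,h)\to\psi_I(h)\quad\text{as }p\to p_0\text{ with }I(P(p))=I.\tag{4.8}$$

*Step 4: the limits agree.* Suppose that $\psi_I\ne\psi_{I'}$ for two recurrent sets. Each vector $h$ partitions the recurrent sets $J$ according to the value $\psi_J(h)$. Among the vectors with $\psi_I(h)\ne\psi_{I'}(h)$, choose one whose partition has the most classes. By continuity, the partitions of nearby vectors refine this one, so they equal it. We thus find a basis $h_1,\dots,h_n$ of $\mathbb R^n$ whose members induce the same partition, with $I$ and $I'$ in different classes.

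Let $\varepsilon>0$ be less than one third of every nonzero difference $|\psi_J(h_j)-\psi_{J'}(h_j)|$. By (4.8), there is an open parallelepiped $O\subset W$, centered at $p_0$ and with edges parallel to the $h_j$, on which $I(P(p))$ is recurrent and
$$|\psi(p,h_j)-\psi_{I(P(p))}(h_j)|<\varepsilon\quad\text{for all }j.$$

On a segment in $O$ parallel to $h_j$, the function $\psi(\cdot,h_j)$ is a derivative, by (4.6). By Darboux's theorem, its range is an interval. Hence the class of $I(P(p))$ is constant on the segment. Any two points of $O$ are joined by a chain of such segments, so the class is constant on $O$. But both $I$ and $I'$ occur in $O$, a contradiction.

All the functions $\psi_I$ are therefore equal. Since $I(x_0)$ is recurrent, (4.8) shows that $\psi(\cdot,h)$ is continuous at $p_0$. The point $p_0\in W$ was arbitrary.

By (4.6) and the Lipschitz continuity of $P$, the function $\psi(\cdot,h)$ is the distributional derivative $\partial_h^2\Phi$. By polarization, all second-order distributional derivatives of $\Phi$ are continuous. Thus $\Phi$ is $C^2$ and $P$ is $C^1$ on $W$.

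*Step 5: the manifold.* Relation (4.5), with $v=\nabla P(p)h$, shows that $\nabla P(p)$ maps into $K(z(p))$ and is injective on that subspace. So its range is $K(z(p))$. Projecting (4.5) onto this subspace gives
$$\|\nabla P(p)-\Pi_{K(z(p))}\|\le\frac{r\gamma}{1-r\gamma}\le\frac13.$$
Since $\nabla P$ is continuous, $\|\Pi_{K(z(p))}-\Pi_{K(\bar z)}\|<1$ for $p$ near $\bar p$. Hence $\nabla P$ has constant rank near $\bar p$.

After shrinking $W$, the constant rank theorem shows that $M:=P(W)$ is a $C^1$ manifold and that $P:W\to M$ is a submersion. Its tangent space at $P(p)$ is $K(z(p))$, so $N_M(x)=L(x)$ for $x\in M$. By (4.2), $G$ and $\operatorname{gph}N_M$ coincide around $\bar z$.

Finally, choose a basis $y_1,\dots,y_c$ of $N_M(\bar x)$ so close to $\bar x^*$ that $(\bar x,y_j)\in z(W)$ for all $j$. Let $\sigma_j$ be a local $C^1$ section of the submersion $P$ with $\sigma_j(\bar x)=\bar x+ry_j$. The $C^1$ fields $(\sigma_j(x)-x)/r$ form a basis of $N_M(x)$ for $x\in M$ near $\bar x$.

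Write $M$ as the graph of a $C^1$ mapping $\varphi$ over $T_M(\bar x)$. Let $X(u)$ and $Y(u)$ be the matrices of components of these fields along $T_M(\bar x)$ and $N_M(\bar x)$. Both are $C^1$, the matrix $Y(u)$ is invertible, and normality means $X+\nabla\varphi^TY=0$. Thus $\nabla\varphi^T=-XY^{-1}$ is $C^1$, and $M$ is of class $C^2$ around $\bar x$. □

Under these conditions, a single multiplier suffices in (2.3).

**Corollary 4.2.** *Suppose that MSCQ and the equivalent conditions of Theorem 4.1 hold, and put $\overline K:=K(\bar z)$. Then $\overline K=T_M(\bar x)$, and there is $\bar\lambda\in\Lambda(\bar z)$ such that*
$$DN_\Gamma(\bar x|\bar x^*)(v)=H(\bar x,\bar\lambda)v+\overline K^\perp\quad\text{for all }v\in\overline K.$$

**Proof.** By (v), $N_M(\bar x)=\operatorname{span}N_\Gamma(\bar x)$, so $T_M(\bar x)=\overline K$. Write $M=\{h=0\}$ locally, with $h\in C^2$ and $\nabla h(\bar x)$ surjective, and let $\bar x^*=\nabla h(\bar x)^T\bar\mu$. Differentiating the normal bundle gives
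$$DN_\Gamma(\bar x|\bar x^*)(v)=Av+\overline K^\perp\quad(v\in\overline K),\qquad A:=\nabla^2\langle\bar\mu,h\rangle(\bar x).$$
By (2.3), for each $v\in\overline K$ the linear program defining $\Lambda(\bar z;v)$ is solvable with value $\langle v,Av\rangle$. This value is attained at a vertex of $\Lambda(\bar z)\subset\mathbb R_+^\ell$. The product, over all vertices $\lambda$, of the polynomials $\langle v,(A-H(\bar x,\lambda))v\rangle$ therefore vanishes on $\overline K$. So one factor vanishes on $\overline K$. By polarization, the corresponding vertex $\bar\lambda$ satisfies $(A-H(\bar x,\bar\lambda))\overline K\subset\overline K^\perp$. □

**Remark 4.3.** Step 1 above is the usual parametrization for prox-regular sets. Its connection with strict proto-differentiability is due to Poliquin and Rockafellar [23]. Step 5 follows the constant rank viewpoint of [18]. Recovering a $C^2$ boundary from a $C^1$ projection goes back, for convex bodies, to Fitzpatrick and Phelps [8]. The new part is Steps 2–4, which prove that the projection is $C^1$ although the active set and the multipliers may jump.

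The next two examples mark the limits of the results.

**Example 4.4.** Both of the following polynomial systems satisfy MFCQ at $\bar x=0$.

(a) Let $\Gamma=\{x\in\mathbb R^2\mid x_2\ge0,\ x_2\ge x_1^3\}$ and $\bar x^*=(0,-1)$. The normal cone at every boundary point is a ray, so condition (i) of Theorem 4.1 holds. The manifold $M$ is the graph of $[x_1]_+^3$, which is not $C^3$. In contrast with Theorem 3.3, additional smoothness of the data does not pass to $M$.

(b) Let $\Gamma=\{x\in\mathbb R^3\mid x_3\ge0,\ x_3\ge x_1^2x_2\}$ and $\bar x^*=(0,0,-1)$. Strict complementarity holds at $\bar z$, and $T_G(\bar z)=K(\bar z)\times K(\bar z)^\perp$ is a subspace. For $t\ne0$, however, $N_\Gamma(t,0,0)$ is generated by $\bar x^*$ and $(0,t^2,-1)$, so $\bar x^*$ lies on its relative boundary. Thus conditions (i) and (ii) cannot be imposed at the reference point only.

**Example 4.5.** Let $\Theta$ be the product of two cones of positive semidefinite $2\times2$ matrices, with the Frobenius norm. Each factor is linearly isomorphic to the second-order cone in $\mathbb R^3$. For $x\in\mathbb R^3$, put $\varrho:=x_1^2+x_2^4$ and
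$$q(x):=\left(\begin{pmatrix}x_3&x_1x_2^2\\x_1x_2^2&\varrho\end{pmatrix},\ \begin{pmatrix}x_1^2-x_3&x_1^2\\x_1^2&\varrho\end{pmatrix}\right).$$
By Schur complements, $\Gamma=q^{-1}(\Theta)$ is the graph of
$$f(x_1,x_2):=\frac{x_1^2x_2^4}{x_1^2+x_2^4},\qquad f(0,0):=0.$$

Evaluate the two quadratic forms at $(1,-x_1x_2^2/\varrho)$ and $(1,-x_1^2/\varrho)$, respectively, or at $(1,0)$ if $\varrho=0$. The values are $x_3-f$ and $f-x_3$, and the test vectors have squared norm at most $2$. Hence
$$d_\Gamma(x)\le|x_3-f(x_1,x_2)|\le2\,d_\Theta(q(x)),$$
so $q(\cdot)-\Theta$ is metrically subregular at every point of $\Gamma$.

The function $f$ is smooth away from the origin, and
$$|\partial_1f|=2|x_1|x_2^8/\varrho^2\le x_2^2,\qquad|\partial_2f|=4x_1^4|x_2|^3/\varrho^2\le4|x_2|^3.$$
So $\nabla f$ is differentiable everywhere and $\nabla^2f(0)=0$. But $\partial_1^2f(0,x_2)=2$ for $x_2\ne0$. Thus $\Gamma$ is a $C^1$ manifold that is not $C^2$ around the origin.

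The set $G=\{(u,f(u),s\nabla f(u),-s)\}$ is the graph of a differentiable mapping of $(u,s)$, so all its tangent cones are subspaces. At $\bar z=0$, conditions (i) and (ii) of Theorem 4.1 hold, while (v) fails. Likewise, condition (ii) of Theorem 3.3 holds, while (i) fails. Indeed, a $C^2$ system satisfying MFCQ whose tangent cone is a subspace has no active inequalities, and so defines a $C^2$ manifold.

## 5 Application to Generalized Equation

Let $F:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ be continuously differentiable, and consider the solution mapping
$$S(y,w):=\{x\mid w\in F(x,y)+N_\Gamma(x)\}.\tag{5.1}$$
Fix $\bar x\in S(\bar y,\bar w)$ and put $\bar x^*:=\bar w-F(\bar x,\bar y)$. First, every local question about $S$ under MSCQ is a question about a generalized equation under MFCQ.

**Corollary 5.1.** *Let MSCQ hold at $\bar x$. If $\bar x^*\neq0$, replacing $\Gamma$ in (5.1) by the set $\Gamma'$ of Theorem 3.1 does not change $\operatorname{gph}S$ around $(\bar y,\bar w,\bar x)$. For arbitrary $\bar x^*$, and for $(y,w,x,t)$ near $(\bar y,\bar w,\bar x,0)$, the set $\widehat\Gamma$ of Corollary 3.2 satisfies*
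$$(w,1)\in(F(x,y),0)+N_{\widehat\Gamma}(x,t)\iff t=0\ \text{ and }\ x\in S(y,w).$$

**Proof.** The pair $(x,w-F(x,y))$ stays near $\bar z$, so the local equalities of graphs apply. □

Next we characterize smooth dependence of the solution. The mapping $S$ is *isolated calm* at $(\bar y,\bar w)$ for $\bar x$ if, for some $c>0$,
$$\|x-\bar x\|\le c\,\|(y,w)-(\bar y,\bar w)\|$$
on $\operatorname{gph}S$ near $(\bar y,\bar w,\bar x)$. A pointbased criterion under MSCQ is given in [4, Theorem 4.8]. A *single-valued localization* of $S$ is a function, defined near $(\bar y,\bar w)$, whose graph coincides with $\operatorname{gph}S$ around $(\bar y,\bar w,\bar x)$.

**Theorem 5.2.** *Let MSCQ hold at $\bar x$. The following assertions are equivalent.*

*(a) $S$ has a single-valued localization of class $C^1$.*

*(b) $S$ has a single-valued localization that is differentiable at every point near $(\bar y,\bar w)$.*

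*(c) $S$ has a single-valued localization that is strictly differentiable at $(\bar y,\bar w)$.*

*(d) $S$ is isolated calm at $(\bar y,\bar w)$ for $\bar x$, and strict complementarity holds at all points of $G$ near $\bar z$.*

*In this case, with $\bar\lambda$ from Corollary 4.2, the derivative of the localization at $(\bar y,\bar w)$ in the direction $(\eta,\xi)$ is the unique $v\in\overline K$ such that*
$$\xi-\nabla_yF(\bar x,\bar y)\eta-\big(\nabla_xF(\bar x,\bar y)+H(\bar x,\bar\lambda)\big)v\in\overline K^\perp.\tag{5.2}$$

**Proof.** Clearly (a) implies (b) and (c), and each of these implies isolated calmness. The $C^1$ diffeomorphism
$$(x,x^*)\mapsto(x^*+F(x,\bar y),x)$$
maps $G$ onto $\operatorname{gph}S(\bar y,\cdot)$. It transforms tangent cones, and the limits in Definition 2.1(iii), by its derivative. Hence (b) gives condition (ii) of Theorem 4.1, and (c) gives condition (iii). In both cases (d) follows.

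Assume (d), and take $h$, $\bar\mu$ and $A$ as in the proof of Corollary 4.2. By Theorem 4.1, near the reference point the inclusion $x\in S(y,w)$ is equivalent to the $C^1$ system
$$F(x,y)+\nabla h(x)^T\mu=w,\qquad h(x)=0,\tag{5.3}$$
where $\mu$ is unique and near $\bar\mu$.

Let $(v,\mu')$ lie in the kernel of the Jacobian of (5.3) with respect to $(x,\mu)$. Then $v\in T_M(\bar x)$, so there is a curve $x(t)=\bar x+tv+o(t)$ in $M$. Put
$$w(t):=F(x(t),\bar y)+\nabla h(x(t))^T(\bar\mu+t\mu').$$
Then $x(t)\in S(\bar y,w(t))$ for small $t$, and $w(t)=\bar w+o(t)$. Isolated calmness forces $v=0$. Surjectivity of $\nabla h(\bar x)$ then gives $\mu'=0$. So the Jacobian is nonsingular, and the implicit function theorem yields (a).

Differentiating (5.3) gives a uniquely solvable linear system, which is (5.2) with $A$ in place of $H(\bar x,\bar\lambda)$. Since $(A-H(\bar x,\bar\lambda))\overline K\subset\overline K^\perp$, formula (5.2) follows. □

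The classical sensitivity theorem of Fiacco [7] assumes linear independence of the active gradients. Theorem 5.2 dispenses with that assumption, and its conditions are also necessary. It has the following consequence for projections.

**Corollary 5.3.** *Let $\Gamma$ be a convex set given by finitely many $C^2$ inequalities that satisfy MSCQ at every feasible point. If the metric projection onto $\Gamma$ is differentiable at every point of an open set, then it is continuously differentiable on that set.*

**Proof.** The projection is the solution mapping of $w\in x+N_\Gamma(x)$. Apply Theorem 5.2 at each point of the open set. □

## 6 Concluding Remarks

For $C^2$ mappings $q$ and polyhedral $\Theta$, passing from MFCQ to MSCQ produces new local normal cone mappings only at zero normals, and there exactly at points where the dimension of the tangent cone is not locally constant. Even these are covered by MFCQ after one variable is added. The reduction preserves $\operatorname{gph}N_\Gamma$ but changes the multiplier sets and the meaning of right-hand side perturbations. It therefore does not transfer stability properties of Karush–Kuhn–Tucker pairs.

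Theorems 3.3 and 4.1 both use the finiteness of the family of active sets, and Example 4.5 shows that they do not extend as stated to second-order cone constraints. We do not know whether, for such constraints under MSCQ, strict proto-differentiability at one point still implies the same property at all nearby points of the graph.
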